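# A critical frequency for sign constraints in time-periodic parabolic optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider multiharmonic parabolic optimal control problems with disjoint control and observation domains, and ask whether bounds on the Fourier coefficients of the control restrict the observed state. If the control domain is conducting, every control supported more than a fixed number of skin depths from its boundary can be replaced by a nonnegative cosine control. The replacement has comparable norm and produces exactly the same exterior state. The constants depend only on the dimension and on the contrast of the measurable coefficients in the control domain. In particular, sign constraints do not change the closure of the set of observed states in any sufficiently high mode. For convex control domains, under a unique continuation assumption, they do change it at low frequencies. If, in addition, the coefficients are constant near the control domain, there is a single critical frequency. We compute it for balls and enclose it for all other convex shapes.

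## 1. Introduction

We study the optimal control problem

$$\min_{y,u}\ \frac12\int_0^T\!\!\int_{\Omega_1}(y-y_d)^2\,dx\,dt+\frac\lambda2\int_0^T\!\!\int_{\Omega_2}u^2\,dx\,dt$$

subject to

$$\begin{cases}\sigma\,\partial_ty-\nabla\cdot(\nu\nabla y)=1_{\Omega_2}u&\text{in }\Omega\times(0,T),\\ y=0&\text{on }\partial\Omega\times(0,T),\\ y(\cdot,0)=y(\cdot,T)&\text{in }\Omega,\end{cases}$$

with bounds on the coefficients $u_k^c,u_k^s$ of $\cos(k\omega t)$ and $\sin(k\omega t)$ in the Fourier series of $u$. Here $\omega=2\pi/T$ and $\lambda>0$.

Kollmann and Kolmbauer [7] use such bounds because they keep the modes decoupled. They construct a MinRes solver that is robust in $k\omega$, $\sigma$ and $\nu$, and that also admits different control and observation domains. Kolmbauer and Langer [8] treat eddy current versions. These works show how to solve the constrained problem. We ask what the constraints do: *if $\Omega_1$ and $\Omega_2$ are disjoint, can the bounds be seen from $\Omega_1$?*

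For the mean value $k=0$ the maximum principle answers the question, since $u_0^c\ge0$ forces $y_0^c\ge0$. For $k\ge1$ the answer depends on the size of $\Omega_2$ relative to the skin depth $\delta\sim(\nu/(k\omega\sigma))^{1/2}$. Suppose that $\nu$ and $\sigma$ are measurable, positive and of contrast at most $\Lambda$ in $\Omega_2$. We prove the following.

1) Every control of mode $k$ supported more than $R\delta$ away from $\partial\Omega_2$ has the same exterior state as a control with $u_k^c\ge0$ and $u_k^s=0$. The $L_q$-norms grow at most by a factor $C$. Both $R$ and $C$ depend only on the dimension and on $\Lambda$ (Theorem 3).

2) Sign constraints do not change the closure of the set of observed states if the inradius of $\Omega_2$ is at least $R\delta$. They do change it if the inradius is at most $c\delta$, provided that $\Omega_2\Subset\Omega$ is convex, the coefficient bounds hold near $\overline{\Omega_2}$, and a unique continuation assumption is satisfied (Theorem 4).

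3) If, moreover, the coefficients are constant near $\overline{\Omega_2}$, the change occurs at one value of the ratio of inradius to skin depth. In the plane this value lies in $[2.19,2.85]$ for $u_k^c,u_k^s\ge0$, and in $[4.22,5.03]$ for $u_k^c\ge0$, $u_k^s=0$ (Theorem 5).

That oscillation can compensate for a sign constraint is known for ordinary differential equations from Brammer [3]. For the initial value problem of the heat equation with nonnegative controls, see [12]. Positive solutions of the real Helmholtz equation and their relation to non-scattering are studied in [9, 10]. Our use of Runge approximation and spherical means follows that case. There, positivity is governed by a Dirichlet eigenvalue and the elliptic Harnack inequality. Here the sign condition falls on only one component of a non-cooperative system, and that component solves a fourth order equation.

The closest analytic result known to us is due to Decio [4]. He proves a doubling inequality for nonnegative solutions of higher order equations and deduces the density of nodal sets of sums of eigenfunctions. His proof applies the adjoint operator to an explicit weight, which for our system requires derivatives of $\nu$ and $\sigma$. Our main tool is a doubling inequality for merely measurable coefficients. It is obtained by reversing the time lag in the parabolic Harnack inequality.

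Section 2 states the problem for one mode and a dual criterion. Section 3 proves the estimates for the co-state, and Section 4 applies them to the constraints. Section 5 gives explicit values, and Section 6 concludes.

## 2. The model problem

### 2.1. Frequency domain equations

Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded Lipschitz domain. Let $\nu,\sigma\in L_\infty(\Omega)$ with $\nu\ge\nu_{\min}>0$ and $\sigma\ge0$. The sets $\Omega_1,\Omega_2\subset\Omega$ are open, non-empty and disjoint, and $\Omega_2$ is connected with inradius $r_{\rm in}$. We exclude overlaps because the state determines the control on $\Omega_1\cap\Omega_2$.

We fix $k\ge1$, drop this index and write $y=y^c+iy^s$, and likewise for the other amplitudes. Functions on subsets are extended by zero. The state $y=Su\in H_0^1(\Omega)$ and the adjoint solution $p=S^*g\in H^1_0(\Omega)$ are defined by

$$-\nabla\cdot(\nu\nabla y)-ik\omega\sigma y=u,\qquad-\nabla\cdot(\nu\nabla p)+ik\omega\sigma p=g .$$

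These are the equations of [7] in complex form. For the real inner product $\langle f,g\rangle=\operatorname{Re}\int f\bar g$ we have $\langle Su,g\rangle=\langle u,S^*g\rangle$. The problem for mode $k$ is to minimize

$$J_\lambda(u)=\tfrac12\|Su-y_d\|_{L_2(\Omega_1)}^2+\tfrac\lambda2\|u\|^2_{L_2(\Omega_2)}$$

over

$$U_{ad}=\{u\in L_2(\Omega_2):\ \underline u^j\le u^j\le\overline u^j\text{ a.e.},\ j\in\{c,s\}\}\ne\emptyset .$$

Each bound either belongs to $L_2(\Omega_2)$ or is identically infinite.

If $g$ vanishes in an open set $G$, then $p=S^*g$ is a weak solution of

$$\nabla\cdot(\nu\nabla p)=ik\omega\sigma p\quad\text{in }G.\tag{1}$$

Since $d\le3$, weak solutions of (1) are continuous and satisfy $\sup_K|p|\le C_K\|p\|_{L_2(G)}$ for compact $K\subset G$ [5, Theorems 8.17 and 8.24].

We call $G$ *conducting* if, for some $\nu_0,\sigma_0>0$ and $\Lambda\ge1$,

$$\nu_0\le\nu\le\Lambda\nu_0,\qquad\sigma_0\le\sigma\le\Lambda\sigma_0\qquad\text{a.e. in }G.$$

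In this case we put $\delta=(\nu_0/(k\omega\sigma_0))^{1/2}$. For constant coefficients this is the usual skin depth divided by $\sqrt2$.

### 2.2. Visible and invisible constraints

We call the constraints *invisible* if the closure of $SU_{ad}$ in $L_2(\Omega_1)$ contains $Sf$ for every $f\in L_2(\Omega_2)$, and *visible* otherwise. Equivalently, they are invisible if, for every $y_d$, the constrained and the unconstrained minimum of $J_\lambda$ have the same limit as $\lambda\to0$.

Let $\Gamma\subset\mathbb C$ be the cone obtained by replacing all finite bounds by zero. Let $U_\Gamma$ be the set of $\Gamma$-valued controls, and put

$$\Gamma^*=\{z:\operatorname{Re}(z\bar\zeta)\ge0\text{ for all }\zeta\in\Gamma\}.$$

Then $U_{ad}$ is the sum of a bounded set and $U_\Gamma$. The two cases of interest are the ray and the quadrant,

$$\Gamma_{\rm r}=\{u^c\ge0,\ u^s=0\},\qquad\Gamma_{\rm q}=\{u^c\ge0,\ u^s\ge0\},$$

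with $\Gamma_{\rm r}^*=\{p^c\ge0\}$ and $\Gamma_{\rm q}^*=\Gamma_{\rm q}$. Remark 3 covers the other cones.

**Lemma 1 (Dual criterion).** *The constraints are visible if and only if there is $g\in L_2(\Omega_1)$ such that $p=S^*g$ maps $\Omega_2$ into $\Gamma^*$ and does not vanish identically in $\Omega_2$.*

*Proof.* For such a $g$, the functional $u\mapsto\langle Su,g\rangle=\langle u,p\rangle$ is bounded from below on $U_{ad}$ but not on $L_2(\Omega_2)$. Hence the constraints are visible.

Conversely, suppose that $Sf$ lies outside the closure of the convex set $SU_{ad}$. Separation gives $g\in L_2(\Omega_1)$ with $\langle f,p\rangle<\inf_{U_{ad}}\langle u,p\rangle$. So $p\not\equiv0$ in $\Omega_2$. Since $U_{ad}+U_\Gamma\subset U_{ad}$, we have $\langle u,p\rangle\ge0$ for all $u\in U_\Gamma$, which means $p(\Omega_2)\subset\Gamma^*$. □

## 3. One-sided estimates for the co-state

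In this section $G$ is conducting. After dividing lengths by $\delta$, $\nu$ by $\nu_0$ and $\sigma$ by $\sigma_0$, equation (1) reads

$$\nabla\cdot(\nu\nabla p)=i\sigma p,\qquad1\le\nu,\sigma\le\Lambda.\tag{2}$$

We extend both coefficients by $1$ outside $G$. Unless stated otherwise, constants depend only on $d$ and $\Lambda$. We write $v_\pm=\max(\pm v,0)$ and $B_r=B(0,r)$. The function

$$F(x,t)=\operatorname{Re}(e^{it}p(x))=p^c(x)\cos t-p^s(x)\sin t$$

is a weak solution of

$$\sigma\,\partial_tF=\nabla\cdot(\nu\nabla F).\tag{3}$$

### 3.1. Parabolic theory

The following results go back to Moser [13] and Aronson [2]. For a measurable factor $\sigma$ they are contained in Saloff-Coste [14].

**Theorem 1 ([14]).** *Let $1\le\nu,\sigma\le\Lambda$ be measurable on $\mathbb R^d$.*

(a) *There is $H\ge1$ such that every nonnegative weak solution $U$ of (3) in $B(z,2s)\times(s^2,4s^2)$ satisfies*
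$$\sup_{B(z,s)}U(\cdot,2s^2)\le H\inf_{B(z,s)}U(\cdot,3s^2).$$

(b) *The semigroup $P_t$ of (3) satisfies $P_t1=1$. It has a continuous kernel $h$ with respect to $\sigma\,dz$, and*
$$0\le h(t,x,z)\le Ct^{-d/2}e^{-c|x-z|^2/t}.$$

**Lemma 2 (Approximate positivity).** *Let $B=B(x,\rho)$. Let $p$ solve (2) near $\overline B$, and let $|F|\le M$ in $B\times[0,t]$. Then*

$$F(x,t)\ge-C_1t^{-d/2}\int_B(p^c)_-\;-\;C_1e^{-c_1\rho^2/t}M .$$

*Proof.* Put $W(\cdot,s)=1-P_s1_{B(x,\rho/2)}\ge0$. By Theorem 1(b) there is a number $\varepsilon=Ce^{-c_1\rho^2/t}$ such that $W(x,t)\le\varepsilon$ and $W\ge1-\varepsilon$ on $\partial B\times(0,t]$.

If $\varepsilon\ge1/2$, the claim follows from $|F|\le M$. Otherwise the solution

$$F(\cdot,s)+P_s\big(1_B(p^c)_-\big)+2MW(\cdot,s)$$

of (3) is nonnegative on the parabolic boundary of $B\times(0,t)$. By the weak maximum principle it is nonnegative at $(x,t)$. The bound $h\le Ct^{-d/2}$ finishes the proof. □

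### 3.2. Doubling and sign change

Theorem 1(a) bounds an earlier value by a later one. For a time-harmonic solution we also have

$$F(\cdot,t-\tau)+F(\cdot,t+\tau)=2\cos\tau\,F(\cdot,t).\tag{4}$$

Wherever $F$ is nonnegative, (4) bounds the later value by the earlier one. Together these give a Harnack inequality at a fixed time. The difficulty is that $F$ is only approximately nonnegative, with an error that depends on the unknown growth of $p$. We control this error by maximizing a weighted function, a standard device from [11].

Put $m_\ell=|p^c|+\ell^2|p^s|$, so that $|F(x,t)|\le m_\ell(x)$ for $0\le t\le\ell^2$.

**Lemma 3 (Doubling).** *Let $0<r\le1$, and let $p$ solve (2) near $\overline{B_{4r}}$. Then*

$$\sup_{B_{2r}}m_r\le C_2\Big(\sup_{B_r}m_r+r^{-d}I\Big),\qquad I=\int_{B_{4r}}(p^c)_- .$$

*Proof.* Let $n\ge2$ be an integer, to be fixed at the end, and let $N=\lceil n^{3/2}\rceil\ge d$. On $\overline{B_{4r}}$ define

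$$\ell(x)=r-|x|/4,\qquad\Phi(x)=\ell(x)^Nm_{\ell(x)}(x).$$

Let $x_0$ maximize $\Phi$. We may assume that $\Phi(x_0)>0$. Since $\ell(x)\ge r/2$ on $B_{2r}$,

$$\sup_{B_{2r}}m_r\le4(2/r)^N\Phi(x_0).$$

If $|x_0|\le r$, then $\Phi(x_0)\le r^N\sup_{B_r}m_r$, and we are done. It remains to show that $\Phi(x_0)\le Cr^{N-d}I$ if $|x_0|>r$.

*Step 1: consequences of maximality.* Put $\ell=\ell(x_0)<r$, $\mu=m_\ell(x_0)$ and $x_1=x_0-\ell x_0/|x_0|$. We have $\ell(x_1)=5\ell/4$, and $\ell(x)\ge\ell/4$ on $\overline B(x_0,3\ell)\subset B_{4r}$. Therefore

$$m_\ell(x_1)\le(4/5)^N\mu,\qquad m_\ell\le4^{N+2}\mu\quad\text{on }B(x_0,3\ell).\tag{5}$$

*Step 2: a nonnegative solution.* Put $s=\ell/n$ and $\tau=s^2$, so that $4\tau\le\ell^2\le1$. Lemma 2 with $\rho=\ell$, together with (5), gives $F\ge-\eta$ on $B(x_0,2\ell)\times[\tau,4\tau]$, where

$$\eta=C_1n^d\ell^{-d}I+C_1e^{-c_1n^2/4}\,4^{N+2}\mu .$$

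On this cylinder, $U=F+2\eta$ solves (3) and satisfies $U\ge\eta$ and $U\ge|F|$. By (4),

$$U(\cdot,\tau)+U(\cdot,3\tau)=2\cos\tau\,U(\cdot,2\tau)+4(1-\cos\tau)\eta\le3U(\cdot,2\tau).\tag{6}$$

*Step 3: a Harnack chain at fixed time.* Let $z$ lie on the segment from $x_0$ to $x_1$. Then $B(z,2s)\subset B(x_0,2\ell)$. For $|z'-z|\le s$, Theorem 1(a) and (6) give

$$U(z',2\tau)\le H\,U(z,3\tau)\le3H\,U(z,2\tau).$$

The segment has length $ns$. Hence, using (5),

$$U(x_0,2\tau)\le(3H)^nU(x_1,2\tau)\le(3H)^n\big((4/5)^N\mu+2\eta\big).\tag{7}$$

*Step 4: recovering both amplitudes.* Write $U_0=U(x_0,2\tau)$. By (6) we have $|F(x_0,\tau)|\le3U_0$, and also $|F(x_0,2\tau)|\le U_0$. At the point $x_0$,

$$p^c=2\cos\tau\,F(\tau)-F(2\tau),\qquad p^s\sin\tau=p^c\cos\tau-F(\tau).$$

Thus $|p^c|\le7U_0$. Since $\sin\tau\ge\tau/2$, also $\ell^2|p^s|\le20n^2U_0$. So $\mu\le22n^2U_0$, and (7) yields

$$\mu\le22n^2(3H)^n\Big[\Big((4/5)^N+2C_14^{N+2}e^{-c_1n^2/4}\Big)\mu+2C_1n^d\ell^{-d}I\Big].$$

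As $n\to\infty$ we have $N/n\to\infty$ and $N/n^2\to0$. Therefore the coefficient of $\mu$ on the right tends to zero. We fix $n=n(d,\Lambda)$ such that it is at most $1/2$. Then $\mu\le C\ell^{-d}I$, and so $\Phi(x_0)=\ell^N\mu\le Cr^{N-d}I$. □

The next theorem bounds both amplitudes of the co-state by the negative part of one of them. We state it in the original variables.

**Theorem 2 (One-sided estimate).** *There are $R,C\ge1$, depending only on $d$ and $\Lambda$, such that every solution of (1) in a conducting ball $B(x,R\delta)$ satisfies*

$$\sup_{B(x,\delta)}|p|\le C\delta^{-d}\int_{B(x,R\delta)}(p^c)_- .$$

*Proof.* We use the scaling (2) and take $x=0$. Let $R\ge6$ be an integer, and put $I=\int_{B_R}(p^c)_-$ and $a_j=\sup_{B_j}|p|$. We may assume that $I<\infty$.

Let $1\le j\le R-4$. Every point of $B_{j+1}$ lies in a ball $B(z,2)$ with $|z|\le j-1$. For such $z$ we have $B(z,1)\subset B_j$ and $\overline B(z,4)\subset B_R$. Lemma 3 with $r=1$ gives $a_{j+1}+I\le C_3(a_j+I)$ for some $C_3\ge1$. Hence

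$$a_{R-3}\le C_3^R(a_1+I).$$

For $\xi\in B_1$, choose $t\in[2\pi,4\pi]$ with $F(\xi,t)=-|p(\xi)|$. Lemma 2 with $\rho=R-4$ and $M=a_{R-3}$ then shows that

$$a_1\le C_1I+C_1e^{-c_1(R-4)^2/(4\pi)}\,C_3^R\,(a_1+I).$$

We fix $R$ so large that the factor in front of $a_1+I$ is at most $1/2$. Then $a_1\le(2C_1+1)I$. □

From now on $R$ denotes this constant.

**Corollary 1.** *Let $G$ be connected and conducting, and let it contain a ball of radius $R\delta$. For every compact $K\subset G$ there is $\kappa$, independent of $p$, such that all solutions of (1) in $G$ satisfy*

$$\sup_K|p|\le\kappa\int_G(p^c)_- .\tag{8}$$

*In particular, $p^c\ge0$ in $G$ implies $p=0$ in $G$.*

*Proof.* Call a ball good if an estimate (8) holds with this ball in place of $K$. Let $Z$ be the union of the good balls. It is open, and it is non-empty by Theorem 2. By Lemma 3, if $B(z,r)$ is good, $r\le\delta$ and $\overline B(z,4r)\subset G$, then $B(z,2r)$ is good.

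Let $x\in G\cap\overline Z$. Choose $r\le\delta$ with $\overline B(x,5r)\subset G$, and choose $z\in Z\cap B(x,r)$. Some ball $B(z,2^{-j}r)$ is good. After $j$ doublings $B(z,r)$ is good, so $x\in Z$. Hence $Z=G$, and finitely many good balls cover $K$. □

This proof does not need unique continuation for general solutions of (1).

## 4. Application to the control constraints

### 4.1. Replacement by nonnegative cosine controls

**Lemma 4.** *Let $K\subset G\subset\Omega$, with $K$ measurable and $G$ open, and let (8) hold for all solutions of (1) in $G$. If $f\in L_2(G)$ vanishes outside $K$, then there is a real function $u$ on $G$ with*

$$0\le u\le\kappa\|f\|_{L_1},\qquad Su=Sf\quad\text{a.e. in }\Omega\setminus G.$$

*Proof.* Let $X$ be the subspace of the real Banach space $L_1(G;\mathbb C)$ formed by the restrictions of $S^*g$ with $g\in L_2(\Omega\setminus G)$. Put $b=\kappa\|f\|_{L_1}$. Applying (8) to $-p$, we obtain

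$$\langle f,p\rangle\le b\int_G(p^c)_+\qquad\text{for all }p\in X.$$

The right-hand side is a continuous sublinear functional on $L_1(G;\mathbb C)$. By the Hahn–Banach theorem there is $u\in L_\infty(G;\mathbb C)$ such that $\langle u,p\rangle=\langle f,p\rangle$ on $X$ and

$$\langle u,q\rangle\le b\int_G(q^c)_+\qquad\text{for all }q\in L_1(G;\mathbb C).$$

Testing with $q=\pm i\psi$ and $q=\pm\psi$, where $\psi\ge0$, gives $u^s=0$ and $0\le u^c\le b$. Finally, $\langle S(u-f),g\rangle=\langle u-f,S^*g\rangle=0$ for all $g\in L_2(\Omega\setminus G)$. □

Let $\Omega_2^\delta=\{x\in\Omega_2:\operatorname{dist}(x,\partial\Omega_2)>R\delta\}$.

**Theorem 3 (Robust replacement).** *Let $\Omega_2$ be conducting, and let $f\in L_2(\Omega_2;\mathbb C)$.*

(a) *If $f$ vanishes outside $\Omega_2^\delta$, then there is a real function $u\ge0$ on $\Omega_2$ such that $Su=Sf$ a.e. in $\Omega\setminus\Omega_2$ and*
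$$\|u\|_{L_q(\Omega_2)}\le C\|f\|_{L_q(\Omega_2)}\qquad\text{for all }1\le q\le\infty .$$
*The constant $C$ depends only on $d$ and $\Lambda$.*

(b) *If $r_{\rm in}\ge R\delta$ and $f$ has compact support in $\Omega_2$, then there is a bounded real function $u\ge0$ on $\Omega_2$ such that $Su=Sf$ a.e. in $\Omega\setminus\Omega_2$.*

*Proof.* Part (b) follows from Corollary 1 and Lemma 4 with $G=\Omega_2$.

For (a), tile $\mathbb R^d$ by cubes of diameter $\delta/2$. For each cube $Q$ that meets $\Omega_2^\delta$, choose $x_Q\in Q\cap\Omega_2^\delta$. Then $Q\subset B(x_Q,\delta)$ and $B(x_Q,R\delta)\subset\Omega_2$. Theorem 2 and Lemma 4 replace $1_Qf$ by a function $u_Q$ on $B(x_Q,R\delta)$ with $0\le u_Q\le C\delta^{-d}\int_Q|f|$.

The finite sum $u=\sum_Qu_Q$ has the same state as $f$ outside $\Omega_2$, and

$$0\le u(x)\le C\delta^{-d}\int_{B(x,(R+1)\delta)}|f| .$$

Young's convolution inequality gives the norm bounds. □

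The constant in (a) is independent of $k$, $\omega$, $\nu_0$, $\sigma_0$, the three domains, and the coefficients outside $\Omega_2$. If $U_{ad}$ contains $U_{\Gamma_{\rm r}}$, we obtain for all $y_d$ and $\lambda$

$$\min_{L_2(\Omega_2)}J_\lambda\ \le\ \min_{U_{ad}}J_\lambda\ \le\ \min_{L_2(\Omega_2^\delta)}J_{C^2\lambda}.\tag{9}$$

So the constraints cost at most a boundary layer of width $R\delta$ and a fixed factor in $\lambda$. Since the states agree exactly, (9) also holds when the gradient is observed in $\Omega_1$. The case $q=\infty$ covers two-sided bounds: the box $0\le u^c\le b$, $u^s=0$ reproduces every $f$ supported in $\Omega_2^\delta$ with $|f|\le b/C$.

**Remark 1 (The layer cannot be omitted).** Let $\Omega_2\Subset\Omega$ be a disc, and let $\nu,\sigma>0$ be constant. In polar coordinates $(\rho,\varphi)$ the functions

$$p_m=i\rho^m\cos(m\varphi)\sum_{j\ge0}\frac{m!}{j!\,(m+j)!}\Big(\frac{i\rho^2}{4\delta^2}\Big)^j$$

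solve (1). For fixed $\delta$ the sum is $1+O(1/m)$ on $\Omega_2$, so $\|p_m^c\|=O(1/m)\|p_m\|$ in $L_2(\Omega_2)$.

Suppose that a real control $u$ has the same exterior state as $f=1_{\Omega_2}p_m$. Testing (1) with $S(u-f)$ gives $\|f\|^2=\langle u,p_m\rangle\le\|u\|\,\|p_m^c\|$. Hence $\|u\|/\|f\|\to\infty$ as $m\to\infty$.

### 4.2. Low frequencies

A converse requires that $\Omega_1$ detects the exterior field. We assume the following.

**(A)** We have $\overline{\Omega_2}\subset\Omega$, and there are arbitrarily small open neighbourhoods $G$ of $\overline{\Omega_2}$ with this property: if $f\in L_2(G)$ and $Sf=0$ in $\Omega_1\setminus\overline G$, then $Sf=0$ in $\Omega\setminus\overline G$.

For $\Omega_2\Subset\Omega$ this is trivial if $\Omega_1=\Omega\setminus\overline{\Omega_2}$. It holds for every $\Omega_1$ if $d\ge2$, $\Omega_2$ is convex and $\nu$ is Lipschitz continuous. Indeed, for small convex $G$ the set $\Omega\setminus\overline G$ is connected and meets $\Omega_1$, so unique continuation applies [6, Section 17.2].

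**Lemma 5 (Runge approximation).** *Assume* (A). *If a solution $q$ of (1) in a neighbourhood of $\overline{\Omega_2}$ maps $\overline{\Omega_2}$ into the interior of $\Gamma^*$, then the constraints are visible.*

*Proof.* Choose $G$ as in (A), with $\overline G$ contained in the domain of $q$ and in $\Omega$. Let $f\in L_2(G)$ be orthogonal to $S^*g$ for all $g\in L_2(\Omega_1\setminus\overline G)$. Then $Sf$ vanishes in $\Omega_1\setminus\overline G$, and hence outside $\overline G$. Testing the equation for $q$ with $Sf$ gives $\langle f,q\rangle=0$.

Therefore $q$ is a limit in $L_2(G)$ of such functions $S^*g$. They all solve (1) in $G$, so the convergence is uniform on $\overline{\Omega_2}$. Now apply Lemma 1. □

**Lemma 6.** *Assume* (A), *and let $\Gamma\in\{\Gamma_{\rm r},\Gamma_{\rm q}\}$. Let $G\subset\Omega$ be an open neighbourhood of $\overline{\Omega_2}$, and let $\psi\in H_0^1(G)$ solve $-\nabla\cdot(\nu\nabla\psi)=\sigma$. If $\theta=k\omega\|\psi\|_{L_\infty}<1$, then the constraints are visible.*

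*Proof.* Define $\mathcal G\phi\in H^1_0(G)$ by $-\nabla\cdot(\nu\nabla\mathcal G\phi)=k\omega\sigma\phi$. This operator preserves positivity and has norm $\theta$ on $L_\infty(G)$. The function

$$a=\sum_{j\ge0}\mathcal G^{4j}\big(1-\mathcal G^21\big)$$

satisfies $a+\mathcal G^2a=1$ and $1-\theta^2\le a\le1$. Put $b=\mathcal Ga$, so that $0\le b\le\theta$ and $a=1-\mathcal Gb$.

Then $b+ia$ solves (1) in $G$, and its argument lies in $[\varphi_0,\pi/2]$ for some $\varphi_0>0$. The solution $e^{-i\varphi_0/2}(b+ia)$ takes its values in the open quadrant, which lies in the interior of both dual cones. Lemma 5 applies. □

### 4.3. The critical frequency

**Theorem 4 (Visibility).** *Let $\Gamma\in\{\Gamma_{\rm r},\Gamma_{\rm q}\}$. There is $c>0$, depending only on $d$ and $\Lambda$, such that the following statements hold.*

(a) *If $\Omega_2$ is conducting and $k\omega\sigma_0r_{\rm in}^2\ge R^2\nu_0$, then the constraints are invisible.*

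(b) *If* (A) *holds, $\Omega_2$ is convex, a neighbourhood of $\overline{\Omega_2}$ is conducting, and $k\omega\sigma_0r_{\rm in}^2\le c^2\nu_0$, then the constraints are visible.*

(c) *If* (A) *holds and $\sigma=0$ near $\overline{\Omega_2}$, then the constraints are visible, whatever the value of $k\omega$.*

*Proof.* Both dual cones lie in $\{p^c\ge0\}$, so (a) follows from Corollary 1 and Lemma 1. Part (c) is Lemma 6 with $\psi=0$.

For (b), write $r=r_{\rm in}$. Let $G$ be a conducting $\varepsilon$-neighbourhood of $\Omega_2$ with $\varepsilon\le r$. It is convex and has inradius at most $2r$. Extend $\psi$ by zero and $\nu$ by $\nu_0$ outside $G$. Since $\psi\ge0$, we have $-\nabla\cdot(\nu\nabla\psi)\le\Lambda\sigma_0$ in $\mathbb R^d$.

Put $M=\|\psi\|_{L_\infty}$. For $x\in G$, convexity shows that $M-\psi=M$ on a fixed fraction of $B(x,4r)$. The weak Harnack inequality [5, Theorem 8.18] for $M-\psi$ gives

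$$M\le C\Big(\inf_{B(x,2r)}(M-\psi)+r^2\sigma_0/\nu_0\Big).$$

Taking the infimum over $x$, we find $k\omega M\le Cr^2/\delta^2$. This is smaller than one if $c$ is small enough, and Lemma 6 applies. □

**Remark 2 (Active sets).** Let all finite bounds be zero, let $\Gamma\in\{\Gamma_{\rm r},\Gamma_{\rm q}\}$, and let $\Omega_2$ be conducting. The optimal control satisfies $u^c=(p^c)_+/\lambda$, where $p=S^*(1_{\Omega_1}(y_d-y))$. Apply Corollary 1 to $\pm p$ in a ball of radius $R\delta$ inside $\Omega_2$. Either $p$ vanishes in this ball, or the ball meets both the active set $\{p^c<0\}$ and the inactive set $\{p^c>0\}$. Thus, wherever $p$ does not vanish, the two sets that the Newton method of [7] has to find alternate on the scale of the skin depth, for every $\lambda$ and $y_d$.

**Remark 3 (The other cones).** Up to multiplication by a power of $i$, any other cone $\Gamma$ either equals $\{0\}$ or contains the real axis. In the first case $U_{ad}$ is bounded, and the constraints are visible unless all observed states vanish. In the second case, $p(\Omega_2)\subset\Gamma^*$ gives $p^c=0$ in $\Omega_2$, and then (1) gives $\sigma p^s=0$ there. So these constraints are invisible for every $k\ge1$ if $\sigma>0$ a.e. in $\Omega_2$.

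## 5. Explicit values for constant coefficients

Let $\nu$ and $\sigma$ be positive constants near $\overline{\Omega_2}$, and put $\delta=(\nu/(k\omega\sigma))^{1/2}$. Then (1) becomes $\Delta p=i\alpha p$ with $\alpha=\delta^{-2}$.

Let $\phi(|x|)$ be the regular radial solution of $\Delta\phi=i\phi$ with $\phi(0)=1$. It satisfies

$$s^{d-1}\operatorname{Im}\big(\overline{\phi(s)}\,\phi'(s)\big)=\int_0^st^{d-1}|\phi(t)|^2\,dt>0\qquad(s>0).$$

Hence $\phi$ has no zeros, and its argument increases strictly. Let $\gamma_d$ be the point at which the argument reaches the opening angle of $\Gamma^*$. This is the first zero of $\operatorname{Re}\phi$ for $\Gamma_{\rm q}$, and the first positive zero of $\operatorname{Im}\phi$ for $\Gamma_{\rm r}$. Table 1 lists the rounded values. For the Kelvin functions ber and bei, see [1, Sections 9.9–9.10].

**Table 1.** The numbers $\gamma_d$.

| $d$ | $\phi(s)$ | $\Gamma_{\rm q}$ | $\Gamma_{\rm r}$ |
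|---|---|---|---|
| 1 | $\cosh(\sqrt i\,s)$ | 2.221 | 4.443 |
| 2 | $\operatorname{ber}s+i\operatorname{bei}s$ | 2.849 | 5.026 |
| 3 | $\sinh(\sqrt i\,s)/(\sqrt i\,s)$ | 3.345 | 5.553 |

**Theorem 5 (Sharp threshold).** *Let $\Gamma\in\{\Gamma_{\rm r},\Gamma_{\rm q}\}$. Let $\Omega_2$ be convex, let $\nu$ and $\sigma$ be positive constants near $\overline{\Omega_2}$, and assume* (A). *There is a number $\gamma$, depending only on $\Gamma$ and the shape of $\Omega_2$, such that the constraints are visible if $r_{\rm in}/\delta<\gamma$ and invisible if $r_{\rm in}/\delta>\gamma$. It satisfies*

$$1.55\sqrt2\le\gamma\le\gamma_d\quad\text{for }\Gamma_{\rm q},\qquad2.99\sqrt2\le\gamma\le\gamma_d\quad\text{for }\Gamma_{\rm r},$$

*and $\gamma=\gamma_d$ if $\Omega_2$ is a ball.*

*Proof.* Put the origin at the centre of a largest inscribed ball, and write $r=r_{\rm in}$. Call $\alpha>0$ admissible if $\Delta p=i\alpha p$ has a nonzero solution in $\Omega_2$ with values in $\Gamma^*$. Let $\alpha_*$ be the supremum of the admissible numbers, and put $\gamma=r\sqrt{\alpha_*}$.

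Solutions are analytic. If $p^c$ or $p^s$ vanishes on an open set, then the equation shows that both vanish there, and so $p\equiv0$.

*Threshold.* If $\alpha>\alpha_*$, the constraints are invisible by Lemma 1. If $\alpha<\alpha_*$, take an admissible $\alpha'>\alpha$ with solution $p$. By convexity, $p(\sqrt{\alpha/\alpha'}\,x)$ is a $\Gamma^*$-valued solution for $\alpha$ in a neighbourhood of $\overline{\Omega_2}$.

Convolve it with a nonnegative mollifier of small support. Neither component vanishes on an open set, so each nonnegative component becomes strictly positive. The result is a solution with values in the interior of $\Gamma^*$, and Lemma 5 shows that the constraints are visible.

*Upper bound.* Let $p$ be a $\Gamma^*$-valued solution. Its mean over the sphere of radius $\rho<r$ equals $p(0)\phi(\sqrt\alpha\rho)$ and lies in $\Gamma^*$. If $r\sqrt\alpha>\gamma_d$, the argument of $\phi$ varies by more than the opening angle of $\Gamma^*$, so $p(0)=0$. Then all these means of $p^c\ge0$ vanish, and $p\equiv0$. Hence $\gamma\le\gamma_d$.

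If $\Omega_2$ is a ball and $r\sqrt\alpha\le\gamma_d$, then $\phi(\sqrt\alpha|x|)$ has values in $\Gamma_{\rm q}^*$, or $-i\phi(\sqrt\alpha|x|)$ has values in $\Gamma_{\rm r}^*$, respectively. This gives equality.

*Lower bound.* The inscribed ball cannot be moved and enlarged, so the origin lies in the convex hull of the normals at its contact points. Thus there are finitely many unit vectors $n_j$ and weights $c_j>0$ with $\sum c_jn_j=0$ and $n_j\cdot x<r$ in $\Omega_2$. Put

$$s_j=\sqrt{\alpha/2}\;n_j\cdot x,\qquad P=\sum_jc_je^{(1+i)s_j}.$$

Then $\Delta P=i\alpha P$, $P(0)\neq0$ and $\sum c_js_j=0$. We use the inequalities

$$e^s\sin s\ge s\quad(s\le2.99),\qquad e^s\cos s\ge s/20\quad(s\le1.55).\tag{10}$$

The first is clear for $s\le0$. The function $e^s\sin s-s$ vanishes to second order at $0$, is convex on $[0,\pi/2]$, is concave on $[\pi/2,\pi]$, and is positive at $2.99$. This proves the first inequality.

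The second is clear on $[-\pi/2,0]$. For $s\le-\pi/2$ it follows from $e^s\cos s\ge-e^{-3\pi/4}/\sqrt2>-\pi/40$. On $[0,1.55]$ the function $e^s\cos s-s/20$ is concave and positive at both ends.

Now sum (10) with the weights $c_j$. If $r\sqrt{\alpha/2}\le2.99$, then $-iP$ maps $\Omega_2$ into $\Gamma_{\rm r}^*$. If $r\sqrt{\alpha/2}\le1.55$, then $P$ maps $\Omega_2$ into $\Gamma_{\rm q}^*$. □

As an example, take the control domain $\Omega_2=(0.25,0.75)^2$ in the unit square, as in [7]. Let the coefficients be constant, and let $\Omega_1$ be any observation domain disjoint from $\Omega_2$. The critical value of $k\omega\sigma/\nu$ then lies between $76$ and $130$ for the constraints $u^c,u^s\ge0$. It lies between $284$ and $405$ for $u^c\ge0$, $u^s=0$. Above the critical value, the constrained problem tracks every target as well as the unconstrained one in the limit $\lambda\to0$.

## 6. Conclusion and Outlook

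**Summary and conclusion.** With a conducting control domain and a disjoint observation domain, sign constraints on the Fourier coefficients restrict the closure of the observed states in only finitely many modes. In the higher modes they cost at most a boundary layer of a fixed number of skin depths and a fixed factor in $\lambda$. This holds for measurable coefficients, with constants that depend only on the dimension and the contrast in the control domain. Such bounds therefore behave very differently from the pointwise constraint $u(x,t)\ge0$, which always forces $y\ge0$.

**Outlook.** All results concern the problem before discretization in space, and a finite element version of Theorem 3 remains to be proved. The constants $R$ and $C$ for measurable coefficients are not explicit. We also do not know whether visibility is monotone in the frequency for arbitrary non-convex control domains or for variable coefficients. Theorem 5 relies on a dilation at this point.
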